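# Unknown Preference Distributions Can Remove the Cascade Bound on Observational Learning

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study sequential observational learning with two states, two actions, and bounded, atomless private beliefs, when preference biases are confined to a bounded interval. If the distribution of biases is known, the long-run probability of error exceeds a constant fixed by the signals and the interval. We show that this bound can disappear when the distribution is unknown. Suppose the interval extends beyond two critical values, which we compute from the signal structure. Then for every $\epsilon>0$ there is a common prior over type distributions, independent of the state, under which at most a fraction $\epsilon$ of agents are biased and society errs with probability below $\epsilon$. The critical values are sharp. If the interval falls short of either one, then for an open set of initial beliefs the error stays bounded away from zero over all priors with a small enough biased fraction. For log-concave signals, the critical values are the classical cascade boundaries. Our priors are specially constructed, and no prior makes the error exactly zero.

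## I. Introduction

A basic lesson of the social learning literature is that a society of rational agents can know little more than its best informed member. Banerjee [1] and Bikhchandani, Hirshleifer, and Welch [2] showed that agents who observe their predecessors may herd on the wrong action. Smith and Sørensen [3] traced this failure to bounded private beliefs. Once the public history outweighs the strongest private signal, actions stop conveying information. The accuracy of the social belief is therefore capped, however many agents have acted. We call this cap the *cascade bound*.

The known ways around the bound relax one of the model's restrictions. Actions may be rich enough to reveal beliefs [4]. Preferences may be so diverse that some agents are close to indifferent at every social belief [5]. Some agents may be unable to see the history, or may ignore it [6]–[8]. With two actions, full observation, and biases drawn from a known distribution on a bounded interval, the bound holds.

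Acemoglu, Dahleh, Ozdaglar, and Tahbaz-Salehi [9] asked whether the theory survives when the distribution of preferences is itself uncertain. They worked with unbounded private beliefs, two types, and two possible distributions. They found that learning is complete when the types are similar, but can be confounded when the types are far apart. In this paper, we ask their question about the other half of the theory: does the cascade bound survive? We allow arbitrary priors over type distributions.

We show that it does not, and we find how strong the biases must be for it to fail. Measure a bias by the belief at which the agent is indifferent between the actions. Consider the most extreme beliefs that a society of unbiased agents can reach in one step from outside a cascade. If the admissible biases extend beyond these beliefs on both sides, then a suitable prior makes the long-run error arbitrarily small, even though almost everyone is unbiased (Theorem 2). If they fall short on either side, then for an open set of initial beliefs no prior with a small biased fraction can do so (Theorem 1).

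For example, let the states be equally likely and private beliefs uniform on $[0.45,0.55]$. A homogeneous society errs with probability $0.45$. Now admit indifference beliefs in $[0.44,0.56]$. Under every known distribution of such preferences, the error exceeds $0.34$. Under a suitable unknown distribution, it is as small as we wish. This is no longer possible with a vanishing biased fraction if the interval is narrowed to $[0.46,0.54]$.

The force behind this result is confounding, which is the source of failure in [3] and [9]. Suppose the share of a skeptical type is uncertain over many orders of magnitude. The time until a skeptic breaks a herd depends on the state, but an observer who does not know the share learns almost nothing from it. The history thus stores evidence without moving the social belief, so later skeptics remain willing to act on their signals. The unknown share plays the role of the key in a one-time pad [10]. Eventually, rare agents whose own types reveal the shares read the stored evidence and act on it. The main difficulty is that confounding, once started, tends to last forever. We construct types that end each confounded episode after a single dissent.

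Theorem 2 is an existence result. Its prior is tailored to the signal structure, and learning under it is extremely slow. What it shows is that bounded signals and bounded biases alone place no limit on the accuracy of a Bayesian society.

The closest work to ours is [9]. Confounded learning and the overturning principle, both of which we use, are due to [3]. Avery and Zemsky [11] show that uncertainty about the composition of traders can produce price bubbles. Frick, Iijima, and Ishii [12] show that small misperceptions of the type distribution can destroy learning, whereas our agents are correctly specified. Huang [13] studies uncertainty about whether signals are informative, and Wang [14] shows that public payoff shocks generically eliminate confounding. Acemoglu, Chernozhukov, and Yildiz [15] show that vanishing uncertainty about signal distributions can have a large effect on asymptotic beliefs. Our discontinuity is of a similar kind, but it works in society's favor.

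Section II sets up the model, and Section III contains the main results. Section IV shows that learning is never exact, and Section V concludes. The Appendix proves the central lemma.

## II. The Model

### A. Agents and Observations

Agents $n=1,2,\dots$ choose actions $x_n\in\{0,1\}$ in sequence. The state is $\theta\in\{0,1\}$. Agent $n$ has a *type* $\tau_n$ in a bounded interval $I=[\tau_-,\tau_+]$ that contains $0$. Type $\tau$ loses $e^\tau$ if she plays $1$ in state $0$, loses $1$ if she plays $0$ in state $1$, and loses nothing otherwise. She therefore plays $1$ when her posterior log odds of $\theta=1$ exceed $\tau$. Type $0$ is *normal*, and all other types are *biased*.

A type distribution $H$ on $I$ is drawn once from a common prior $\mu$, independently of $\theta$. Given $H$, types are i.i.d. and independent of the state and the signals. Nobody observes $H$. We write $\mathcal P(\epsilon)$ for the set of priors under which $H(\{0\})\ge1-\epsilon$ almost surely.

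Agent $n$ observes her own type, all earlier actions, and a private signal. We identify the signal with its log-likelihood ratio $z_n$. Given $\theta$, the $z_n$ are i.i.d. with a continuous distribution function $F_\theta$, so $dF_1(z)=e^z\,dF_0(z)$.

### B. Solution Concept and Learning

We study Perfect Bayesian Equilibria. Ties have probability zero, so the law of play is unique. The *social belief* $q_n=\mathbb P(\theta=1\mid x_1,\dots,x_{n-1})$ is a bounded martingale and has a limit $q_\infty$.

*Definition 1:* The *long-run error* under $\mu$ is $e(\mu)=\mathbb E[\min\{q_\infty,1-q_\infty\}]$.

This is the error probability of the best guess of $\theta$ from the infinite history. It also controls actions. Let $\tau^*=\max\{\tau_+,-\tau_-\}$. Every agent could follow the best guess from the history she sees, so $\limsup_n\mathbb P(x_n\ne\theta)\le e^{\tau^*}e(\mu)$.

### C. Bounded Private Beliefs

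The smallest closed interval containing the support of $z_n$ is $[-a,b]$, where $0<a,b<\infty$. A society of normal agents is in a cascade when its log odds lie outside $(-b,a)$. We assume that the *initial belief*, meaning the prior log odds of $\theta=1$, lies in $(-b,a)$.

The *critical values* are the extreme log odds that such a society can reach in one step:

$$\ell^+=\sup_{-a<c<b}\log\mathbb E_0[e^{z-c}\mid z>c],\qquad \ell^-=\inf_{-a<c<b}\log\mathbb E_0[e^{z-c}\mid z<c].$$

Here $\mathbb E_0$ is expectation in state $0$, and $-c$ is the log odds before the step. We always have $a\le\ell^+\le a+b$ and $-a-b\le\ell^-\le-b$.

If $z$ has a log-concave density, both conditional expectations are nonincreasing in $c$, and hence $\ell^+=a$ and $\ell^-=-b$. This is the posterior monotonicity property of Smith, Sørensen, and Tian [16]; see also Herrera and Hörner [17].

## III. Main Results: Type Uncertainty and the Cascade Bound

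We first describe equilibrium play, then show that moderate biases preserve a bound on learning, and finally show that stronger ones remove it. Most statements concern herds on action $1$, and we call action $0$ a *dissent*. Mirror statements follow by relabeling states and actions.

### A. Equilibrium Strategies

Let $\ell_h$ be the log odds of $\theta=1$ given a finite history $h$, and let $\ell_h(H)$ be the log odds given both $h$ and $H$.

An agent's type is a draw from $H$, and after some histories $H$ is correlated with $\theta$. She must therefore condition on her own type.¹ Let $\lambda_h(\tau)$ denote her *interim belief*, the log odds given $h$ and $\tau$. For a type with positive probability,

$$e^{\lambda_h(\tau)}=\frac{\mathbb E[\mathbb I\{\theta=1\}H(\{\tau\})\mid h]}{\mathbb E[\mathbb I\{\theta=0\}H(\{\tau\})\mid h]}.\tag{1}$$

Both $e^{\lambda_h(\tau)}$ and $e^{\ell_h}$ are weighted averages of the odds $e^{\ell_h(H)}$. If the share of $\tau$ is known, then $\lambda_h(\tau)=\ell_h$.

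Type $\tau$ dissents when $z$ is below her *cutoff* $c_h(\tau)=\tau-\lambda_h(\tau)$. We call her *idle* if $\lambda_h(\tau)\ge\tau+a$, so that she never dissents, and *active* otherwise. Given $\theta$ and $H$, a dissent has probability

$$r_\theta=r_\theta(h,H)=\int F_\theta(c_h(\tau))\,dH(\tau).$$

¹ *The decision rule computed in [9] uses only the social belief and the private signal. The additional conditioning is essential here: Lemma 1(b) would fail without it.*

*Lemma 1:*

(a) For $c>-a$, the ratio $F_1(c)/F_0(c)$ is continuous and nondecreasing, and lies in $[e^{-a},e^c)$. It is at most $1$, and is below $1$ if $c<b$.

(b) Given the history, the agent's type $\tau$, and the fact that she dissents, the log odds of $\theta=1$ are at most $\tau$.

(c) We have $r_1\le r_0\le e^ar_1$. Given $H$, action $1$ raises the log odds by $\log\frac{1-r_1}{1-r_0}$. This is at least $r_0-r_1$, and is at most $2r_0$ if $r_0\le1/2$.

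*Proof:* Part (a) holds because $F_1(c)/F_0(c)=\mathbb E_0[e^z\mid z<c]$ and $\mathbb E_0[e^z]=1$. The log odds in (b) equal $\lambda_h(\tau)+\log(F_1/F_0)(c_h(\tau))$, which by (a) is at most $\lambda_h(\tau)+c_h(\tau)=\tau$. Part (c) follows from (a) and elementary bounds on the logarithm. ∎

Part (b) is the overturning principle of [3]. We next record the classical bound.

*Proposition 1:* If $H$ is known, then $e(\mu)\ge(1+e^{\tau^*+a+b})^{-1}$.

*Proof:* Each action changes the log odds by an amount in $[-a,b]$. Actions are uninformative once the log odds leave $(\tau_--b,\tau_++a)$. Hence $|\ell_h|\le\tau^*+a+b$ at every history. ∎

### B. Moderate Biases

*Theorem 1:* Suppose that $\tau_+<\ell^+$ or $\tau_->\ell^-$. Then there is a nonempty open set of initial beliefs such that, for each of them, $\inf_{\mu\in\mathcal P(\epsilon)}e(\mu)>0$ for all small $\epsilon$. If $\tau_+<a$ or $\tau_->-b$, this holds for every initial belief.

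*Proof:* We treat the upper side. In a society of normal agents, some history $h$ of positive probability has log odds above $\tau_+$. Indeed, if $\tau_+<\ell^+$, a single action $1$ achieves this from an open set of initial beliefs. If $\tau_+<a$, a long run of ones achieves it from any initial belief, because the log odds increase along the run and cannot converge inside $(-b,a)$.

As $\epsilon\to0$, the likelihood $\mathbb P(h\mid\theta,H)$ converges to its value in the normal society, uniformly over $\mu\in\mathcal P(\epsilon)$ and $H$. This follows by induction on the length of $h$, using (1) for the normal type and the continuity of $F_\theta$. Hence there is $c_1>0$ such that, for small $\epsilon$,

$$\mathbb P(\theta=1,h)-e^{\tau_+}\mathbb P(\theta=0,h)\ge c_1,\qquad \mathbb P(h\mid 0,H)\ge c_1,\qquad \ell_h(H)\ge0 .$$

Let $h1^\infty$ be the path on which everyone after $h$ plays $1$. Apply Lemma 1(b) to the first dissent after $h$, and sum over its possible times. This gives

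$$\mathbb P(\theta=1,h)-\mathbb P(\theta=1,h1^\infty)\le e^{\tau_+}\mathbb P(\theta=0,h),$$

so $\mathbb P(\theta=1,h1^\infty)\ge c_1$.

Along this path, the log odds given $H$ remain nonnegative by Lemma 1(c). The normal type's cutoff is therefore at most $0$, and for $\epsilon\le1/2$ we have $r_0\le1-(1-F_0(0))/2<1$. Since also $r_0\le e^ar_1$, there is $K\ge1$, depending only on the signals, such that $1-r_0\ge(1-r_1)^K$. Multiplying along the path and applying Jensen's inequality gives

$$\mathbb P(h1^\infty\mid\theta=0)\ge c_1\,\mathbb P(h1^\infty\mid\theta=1)^K\ge c_1^{K+1}.$$

A single path thus has probability bounded away from zero in both states, which bounds $e(\mu)$ from below. ∎

When biases are moderate, a dissent from a strong enough herd is necessarily bad news, so it cannot be concealed. The next theorem shows that this is the only obstacle.

### C. Strong Biases

*Theorem 2:* Suppose that $\tau_+>\ell^+$ and $\tau_-<\ell^-$. Then for every initial belief and every $\epsilon>0$, there is a prior $\mu\in\mathcal P(\epsilon)$ with $e(\mu)<\epsilon$. It can be chosen to involve finitely many type distributions on finitely many types.

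We build the prior in layers, each much rarer than the one before. The proof requires some terminology and three lemmas.

A *finite prior* draws an index $\omega$ from a finite set and assigns to it a finitely supported distribution $H_\omega$. In what follows, the normal share is always at least $3/4$. A history is *regular* if it has positive probability under every pair $(\theta,\omega)$.

A *$\zeta$-extension* of a finite prior $\mu$ draws $\omega$ from $\mu$, possibly together with further finite-valued variables, independently of $\theta$. It then moves a mass of at most $\zeta$ from the normal type to *new* types, which do not occur under $\mu$. Successive extensions compose, and their masses add.

*Lemma 2:* Let $h$ be regular under a finite prior. As $\zeta\to0$, the likelihood of $h$ given the state and the extended index converges to its original likelihood given $(\theta,\omega)$, uniformly over $\zeta$-extensions. The social belief and the interim beliefs of the old types converge as well.

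*Proof:* We use induction on the length of $h$. If the likelihoods of a prefix converge, then so do the cutoffs of the old types, because the numerator and denominator of (1) have positive limits. The functions $F_\theta$ are continuous, and the new types have mass at most $\zeta$. Hence the conditional probabilities of the next action converge. ∎

*Definition 2:* Let $0<m\le a/4$ and $L\ge a+m$. A regular history $h$ is *$(L,\gamma,m)$-resting* if:

1. the type $L-a$, called the *guard*, has the same positive share under every $\omega$;
2. $|\ell_h-L|\le\gamma$;
3. every other type satisfies $\lambda_h(\tau)\ge\max\{\tau,0\}+a+m$.

At a resting history, the guard is at the edge of her cascade and everyone else is idle with a margin.

Fix $\kappa$ with $F_1(b/2)/F_0(b/2)<\kappa<1$. By Lemma 1(a), $F_1(c)<\kappa F_0(c)$ whenever $-a<c\le b/2$. Call a dissent *telling* if $0<r_1<\kappa r_0$ under every $\omega$. By Lemma 2, a telling dissent in a regular history remains telling under all small enough extensions.

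The central lemma says that a telling dissent can be added to the history while the social belief barely moves. It is proved in the Appendix.

*Lemma 3:* For every $\epsilon'>0$ and $0<m\le a/4$, there are $\gamma,m'>0$ with the following property. Let $L\le\tau_+$, let $G$ be a finite set of $(L,\gamma,m)$-resting histories under a finite prior, and let $\gamma',\zeta>0$. Then there are $L'\in(L,L+\epsilon')$ and a $\zeta$-extension with new types in $(0,L+\epsilon')$, under which each $h\in G$ has a finite, prefix-free set of continuations such that:

1. each continuation is $(L',\gamma',m')$-resting and contains a telling dissent after $h$;
2. given $h$, the set has probability at least $1-\epsilon'$.

The next lemma accumulates many such dissents and then releases the information that they contain. We identify a set of histories with the event that play begins with one of them.

*Lemma 4:* Let $0<m\le a/4$, $a+m\le L<\tau_+$, and $\epsilon>0$. There is $\gamma>0$ with the following property. Let $G$ be a set of $(L,\gamma,m)$-resting histories of equal length under a finite prior, and let $\zeta>0$. Then there are a $\zeta$-extension with new types in $(0,\tau_+)$ and a finite, prefix-free set $G^*$ of regular continuations of members of $G$ such that

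$$\mathbb P(\theta=0,G^*)+\mathbb P(\theta=1,G)-\mathbb P(\theta=1,G^*)\le\epsilon.\tag{2}$$

The left side of (2) is the probability that $G$ occurs and the rule "guess $1$ exactly on $G^*$" is wrong.

*Proof:* Put $Y=\max\{2a,b+1\}$ and $\rho=2\sqrt\kappa/(1+\kappa)<1$. Choose $N$ with $e^{Y/2}\rho^N\le\epsilon/4$.

*Concealment.* Take $\epsilon'=\min\{\epsilon/(8N),(\tau_+-L)/(N+1)\}$. Starting from $m_0=m$, Lemma 3 supplies $(\gamma_0,m_1),\dots,(\gamma_{N-1},m_N)$ in turn. Set $\gamma=\gamma_0$, and choose $\gamma_N$ so small that $2\gamma_N\le\min\{a,b\}/2$ and

$$S:=\frac{2\gamma_N}{1-\kappa}+F_0(-a+2\gamma_N)\le\min\{\epsilon/4,1/2\}.$$

Apply Lemma 3 $N$ times, with $\gamma'=\gamma_i$ in round $i$. Make each extension so small that earlier telling dissents stay telling and earlier probabilities barely change. We obtain a prefix-free set $G_N$ of $(L_N,\gamma_N,m_N)$-resting histories, each containing $N$ telling dissents.

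Let $\omega$ index the resulting prior. For each $\omega$, add a new type in $(0,a/2)$, called an *insider*, who has a small share $\eta$ under $\omega$ and share zero otherwise. An insider's type reveals $\omega$, so her interim belief is $\ell_h(\omega)$. For small $\eta$, Lemma 2 shows that the dissents stay telling and that $\mathbb P(G)-\mathbb P(G_N)\le\epsilon/4$. Moreover, at each $h\in G_N$ we have $|\ell_h-L_N|\le2\gamma_N$, and every old type other than the guard is idle with an interim belief of at least $a$.

Fix $\omega$, and let $p_0,p_1$ be the conditional probabilities of an action in the two states. We always have $\sqrt{p_0p_1}\le(p_0+p_1)/2$. For a telling dissent, $\sqrt{p_0p_1}\le\rho(p_0+p_1)/2$. The averages $(p_0+p_1)/2$ define a probability law on histories, and $G_N$ is prefix-free. Therefore

$$\sum_{h\in G_N}\sum_\omega\sqrt{\mathbb P(\theta=0,\omega,h)\,\mathbb P(\theta=1,\omega,h)}\le\rho^N/2.$$

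If $\ell_h(\omega)<Y$, then $\mathbb P(\theta=1,\omega,h)$ is at most $e^{Y/2}$ times the corresponding term of this sum. The same holds for $\mathbb P(\theta=0,\omega,h)$ if $\ell_h(\omega)>-Y$. Hence

$$\mathbb P(G_N,\theta=1,\ell_h(\omega)<Y)+\mathbb P(G_N,\theta=0,\ell_h(\omega)>-Y)\le\epsilon/4.\tag{3}$$

*Release.* Follow the run of ones after $h\in G_N$, and let $g_\theta$ be the probability that the current agent is a guard and dissents. We claim that all other old types stay idle, and that the $g_0$ sum to at most $S$.

Suppose that so far the social belief and the old types' interim beliefs have not fallen. Condition on any old type, or on nothing. The resulting log odds are at least $a/2$. By Lemma 1(b), an insider's dissent has log odds at most $a/2$ given her $\omega$, and this remains true after averaging over $\omega$. So an insider's dissent is conditionally no more likely in state $1$ than in state $0$. Action $1$ therefore raises each of these beliefs by at least $g_0-g_1\ge(1-\kappa)g_0$. In particular, idle types stay idle. Each $g_0$ is at most $F_0(-a+2\gamma_N)$, and $g_0=0$ once the social log odds have risen by $2\gamma_N$. This proves the claim.

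If $\ell_h(\omega)\ge Y$, the insider is idle throughout the run, and a dissent ever occurs with probability at most $S$.

If $\ell_h(\omega)\le-Y$, the insider dissents whatever her signal for as long as her interim belief is at most $-b$. During that time, her belief rises by at most $2g_0$ per period, and so by at most $2S\le1$ in total. She therefore always dissents, and a run of $T$ ones has probability at most $(1-\eta)^T$.

Choose $T$ with $(1-\eta)^T\le\epsilon/4$, and let $G^*$ consist of the members of $G_N$ followed by $T$ ones. These bounds, together with (3) and $\mathbb P(G)-\mathbb P(G_N)\le\epsilon/4$, give (2). ∎

*Proof of Theorem 2:* Choose $L$ and $\underline L$ with

$$\ell^+<L<\min\{\tau_+,2a+b\},\qquad \max\{\tau_-,-a-2b\}<\underline L<\ell^-.$$

Begin with the known distribution that gives a small share $\eta$ to each of the guards $L-a$ and $\underline L+b$, and the rest to the normal type.

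At every log odds $\ell\in(\underline L,L)$, some type's action depends on her signal. Thus $r_0-r_1$ is bounded away from zero on compact subsets of this interval, and the social log odds cannot converge inside it.

They also cannot overshoot by much. If $a\le\ell<L$, only the upper guard is active, and action $1$ adds at most $2\eta$. If $\ell<a$, the odds after action $1$ are an average of the odds given each type who might have played it. For the normal type and the lower guard, these are at most $e^{\ell^+}$. For the upper guard they are at most $e^{a+b}$, and her weight is at most $\eta/(1-2\eta)$, since she is less likely to play $1$ than a normal agent. So for small $\eta$ the log odds never exceed $L+2\eta$. Likewise, they never fall below $\underline L-2\eta$.

Fix a small $m$, and let $\gamma\le m$ serve for both Lemma 4 and its mirror image, with $\epsilon/4$ in place of $\epsilon$. Take $\eta<\min\{\gamma/8,\epsilon/8\}$. At some finite time, with probability at least $1-\epsilon/4$, the log odds are within $\gamma/2$ of $L$ or of $\underline L$. Let $G^+$ and $G^-$ be the corresponding sets of positive-probability histories. The members of $G^+$ are $(L,\gamma,m)$-resting.

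Apply Lemma 4 to $G^+$. If the extension is small, then by Lemma 2 the log odds at each member of $G^-$ remain within $\gamma$ of $\underline L$, given any index. The same then holds for all interim beliefs, so these histories are resting in the mirror sense. Now apply the mirror image of Lemma 4 to $G^-$. Since (2) involves only finitely many regular histories, a small second extension changes the first bound arbitrarily little.

Using the two guessing rules on $G^+$ and $G^-$ gives an error below $\epsilon$. The total biased share is also below $\epsilon$ when both extensions are small. ∎

The conclusion does not require the prior to be exactly the one constructed. On a fixed finite set of types, the likelihood of a history is a polynomial in the shares, with coefficients that are continuous in the cutoffs. By (1), the cutoffs are determined by ratios of integrals of such polynomials. Induction shows that the probabilities of regular histories are weakly continuous in the prior at $\mu$. Hence the error is below $\epsilon$ on an open set of priors over these types, including priors with smooth densities.

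Combining the two theorems gives a threshold that does not depend on the initial belief.

*Corollary 1:* Suppose that $\ell^+=a$ and $\ell^-=-b$, as holds when $z$ has a log-concave density. Fix any initial belief, and let $e^*=\lim_{\epsilon\downarrow0}\inf_{\mu\in\mathcal P(\epsilon)}e(\mu)$. Then $e^*=0$ if $\tau_+>a$ and $\tau_-<-b$, while $e^*>0$ if $\tau_+<a$ or $\tau_->-b$.

For the example in the Introduction, let private beliefs be uniform on $[p,1-p]$, so that $a=b=\log\frac{1-p}p$. From a social belief $q\in(p,1-p)$, action $1$ by a normal agent leads to the odds $\frac{q(2-q-p)}{(1-q)(q+p)}$. These are below $(1-p)/p$, because

$$(1-p)(1-q)(q+p)-pq(2-q-p)=(1-p-q)\big((1-2p)q+p\big)>0.$$

So $\ell^+=a$, and by symmetry Corollary 1 applies. The figure $0.34$ comes from Proposition 1.

## IV. Ex Post Learning

With unbounded private beliefs, [9] shows that society can become certain of the state on some paths even when learning is incomplete. Here the situation is reversed. Society can be almost certain on almost all paths, but it is never certain.

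*Proposition 2:* Under every prior over type distributions on $I$, we have $0<q_\infty<1$ almost surely. In particular, $e(\mu)>0$.

*Proof:* By Lemma 1(b), each dissent leaves the log odds at or below $\tau_+$. So $q_\infty=1$ is possible only on the countably many paths $h1^\infty$. Suppose such a path has positive probability in state $1$. Then, for a set of $H$ of positive measure, every action on the path has positive conditional probability and $\sum r_1<\infty$ after $h$. Since $F_0$ and $F_1$ are equivalent and $r_0\le e^ar_1$, the path has positive probability in state $0$ as well. Hence $q_\infty<1$ on it. The case $q_\infty=0$ is symmetric. ∎

## V. Conclusions

We have shown that the cascade bound depends on knowledge of the distribution of preferences. Without that knowledge, an arbitrarily small minority with bounded biases can bring a Bayesian society arbitrarily close to the truth. This is possible from every initial belief outside a cascade when the biases extend beyond $\ell^-$ and $\ell^+$, and not when they fall short.

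Three questions remain open. We have not settled the boundary cases $\tau_+=\ell^+$ and $\tau_-=\ell^-$. Theorem 1 concerns small biased fractions, and the threshold may be lower when large fractions are allowed. Finally, we do not know how much of the gain can be obtained with simple priors or within a moderate horizon.

## Appendix: Concealing a Single Dissent

We prove Lemma 3.

### A. The Extension

The construction has parameters $\alpha,w,A^*,j,\gamma$ and shares $\nu,\sigma,\eta$, chosen in that order. Only the three shares may depend on the prior, $G$, $\gamma'$, and $\zeta$. We may assume $\gamma'\le\alpha$.

We write $o(1)$ for a quantity that can be made arbitrarily small, once $\alpha,w,A^*$ are fixed, by taking $j$ large and then $\gamma,\nu,\sigma,\eta$ successively small. We write $\chi$ for a positive bound, changing from line to line, that tends to zero with $w$ when the later parameters are chosen in this way. All estimates are uniform in $L\le\tau_+$ and $h\in G$.

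Put $k=w/(2a)$, and let $\xi'$ have the Gamma distribution with shape $k$ and unit rate. Then

$$\mathbb E[(\xi')^ie^{-A\xi'}]=\frac{\Gamma(k+i)}{\Gamma(k)}(1+A)^{-k-i},\qquad i=0,1,2.\tag{4}$$

Let $\xi=\min\{j,\lceil j\xi'\rceil/j\}$. It takes finitely many positive values and converges to $\xi'$ in $L^2$ as $j\to\infty$. So (4) holds for $\xi$ up to a factor $e^{o(1)}$, uniformly for $0\le A\le A^*+1$.

Let $M$ be a Bernoulli variable with mean $\alpha$. The variables $\xi$ and $M$ are independent of each other and of $(\theta,\omega)$. Put $\varphi=F_0(-a+4\alpha)$, which tends to zero with $\alpha$. We add three kinds of types.

- A *skeptic* has type $L+w$ and share $\sigma\xi$.
- For each value $v$ of $\xi$, a *monitor* has a type in $(L-a-m,\,L-a-m/2)$. Her share is $\nu$ if $(\xi,M)=(v,1)$, and zero otherwise.
- A *new guard* has type $L'-a$ and share $\eta$, where $L'-L\in[12\alpha+2\varphi,\,13\alpha+2\varphi]$.

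We choose these types to be distinct from one another and from the old types, moving the skeptic's by $o(1)$ if necessary. For small $\alpha$ and $w$, they lie in $(0,L+\epsilon')$, and $L'<L+\epsilon'$.

Fix $h\in G$, and count time $n$ from $h$. Write $\ell_n$ for the social log odds and $\ell_n(\xi,M)$ for the log odds given the history and $(\xi,M)$. A monitor's interim belief is $\ell_n(\xi,1)$, and each guard's is $\ell_n$. Write $\lambda_n$ and $c_n$ for the skeptic's interim belief and cutoff.

By Lemma 2, the posterior at $h$ equals the old posterior on $(\theta,\omega)$ times the prior on $(\xi,M)$, up to factors $e^{o(1)}$. While all old types other than the guard are idle, the likelihood of further actions depends only on $(\theta,\xi,M)$. By (1), the difference between each old type's interim belief and the social log odds then changes by only $o(1)$. Consequently:

(∗) *Old types other than the guard remain idle, and satisfy condition 3 of Definition 2 with margin $m/4$, as long as $\ell_n\ge L-m/2$.*

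The bounds below verify this inequality inductively along every path that we consider.

### B. Waiting for a Dissent

Follow the run of ones after $h$. Let $S_n$ be the sum, over periods before $n$, of the state-$0$ probabilities of a dissent by an old guard. By Lemma 1(c),

$$\ell_n(\xi,M)\ge L-o(1)+(1-\kappa)S_n.$$

The same bound holds for $\ell_n$ and $\lambda_n$, by averaging. Thus the monitors are idle, and $c_n\le2w\le b/2$. Each term of $S_n$ is at most $F_0(-a+o(1))=o(1)$, and the terms vanish once $(1-\kappa)S_n$ exceeds the $o(1)$ above. Hence $S_n=o(1)$.

Define

$$A_\theta(n)=\sigma\sum_{i<n}F_\theta(c_i),\qquad y_n=\log\frac{1+A_0(n)}{1+A_1(n)}.$$

By Lemma 1(a), $e^{-a}A_0\le A_1\le\kappa A_0$, so $0\le y_n\le a$. Choose $A^*>1$ with $(1+e^{-a}A^*)^{-k}\le w$. Let $n^*$ be the first time at which $A_0\ge A^*$, and put

$$\bar n=\big\lceil A^*/(\sigma F_0(-a+w/4))\big\rceil .$$

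Take $\eta\bar n=o(1)$. For $n\le\min\{n^*,\bar n\}$, the run has likelihood $\exp(-\xi A_\theta(n)+o(1))$. Then (1) and (4) give

$$\ell_n=L+ky_n+o(1),\qquad c_n=w-(k+1)y_n+o(1).\tag{5}$$

Since $ka=w/2$, we obtain $c_n\ge-a+w/4$. So the skeptic remains active, and $n^*\le\bar n$.

Call the first dissent *good* if it occurs at a time $n$ with $1\le A_0(n)<A^*$ and leaves the social log odds at or above $L-\sqrt w$. We claim that a good dissent occurs with probability $1-O(\sqrt w)$.

In state $\theta$, the run lasts until $n\le n^*$ with probability $e^{o(1)}(1+A_\theta(n))^{-k}$. A dissent therefore comes too early with probability at most $1-2^{-k}+o(1)=O(w)$. It fails to come before $n^*$ with probability at most $w+o(1)$.

Now stop the social belief just after the first dissent, or at $n^*$ if none has occurred. By Lemma 1(b) and (5), the stopped log odds are at most $L+2w$. The stopped belief has mean $q_h$, the social belief at $h$, whose log odds are $L+o(1)$. Apply Markov's inequality to the gap between the stopped belief and its upper bound. It shows that the stopped log odds fall below $L-\sqrt w$ with probability $O(\sqrt w)$. This proves the claim.

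### C. Beliefs after a Good Dissent

Consider a good dissent, and let $A_\theta$, $y$, and $c$ be the values at that time. Since $A_0\ge1$, we have $y\ge\log\frac2{1+\kappa}>0$. By (5), the social log odds exceed $L$, so the old guard is idle. The only active types are the skeptic and the new guard. Both have cutoffs at most $b/2$, so the dissent is telling.

For small $\eta$, the dissent has likelihood $e^{o(1)}\sigma\xi F_\theta(c)$. Put $f=\log(F_1(c)/F_0(c))$, and mark beliefs just after the dissent with hats. By (1), (4), and (5),

$$\begin{aligned}\hat\ell&=L+(k+1)y+f+o(1)=L+w-(c-f)+o(1),\\ \hat\lambda&=\hat\ell+y+o(1),\\ \hat\ell(\xi,M)&=L+\xi(A_0-A_1)+f+o(1).\end{aligned}$$

Because the dissent is good, $c-f\le\sqrt w+2w$. By Lemma 1(a), $c-f$ is a continuous, strictly positive function of $c$ on $(-a,b/2]$. Hence $c\le-a+\chi$. It follows that $-a\le f\le-a+\chi$ and, by (5), that $y\ge a-\chi$. Therefore

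$$|\hat\ell-L|\le\chi,\qquad\hat\lambda\ge L+a-\chi,\tag{6}$$

$$L-a-\chi\le\hat\ell(\xi,M)\le L-a+\xi(1+A_0)+\chi.\tag{7}$$

The monitors have been idle since $h$, so the posterior probability of $M=1$ is at most $2\alpha$ in each state.

Let $Q_\theta$ be a skeptic's posterior on $(\xi,M)$ just after the dissent, given $\theta$. Up to factors $e^{o(1)}$, the law $Q_0$ reweights the prior by $\xi^2e^{-\xi A_0}$. Under it, $\xi(1+A_0)$ is close in distribution to a Gamma variable with shape $k+2$. So there is $C_0>0$, depending only on $a$, such that

$$Q_0\big(M=1,\ \xi(1+A_0)\le a/4\big)\ge C_0\alpha.\tag{8}$$

By (6), the skeptic is within $\chi$ of being idle. By (7) and (8), some monitors have become active. We now show that their silence is enough to make the skeptic idle.

### D. Silencing the Skeptic

Follow the run of ones after a good dissent, and restart the clock. Let $g_\theta$ be the current probability of a dissent by either guard. Let $p_\theta(\xi)$ be that of a dissent by a monitor, given $\xi$ and $M=1$. With products taken over the run so far, define

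$$s_\theta=\prod(1-g_\theta),\qquad u_n=\log\frac{s_1}{s_0},\qquad 1-d_\theta(\xi)=\prod\Big(1-\frac{p_\theta(\xi)}{1-g_\theta}\Big).$$

Since $g_1\le g_0$ and $p_1\le p_0$, we have $u_n\ge0$ and $d_1\le d_0$. Moreover, $u_n$, $d_0$, and $(1-d_1)/(1-d_0)$ are nondecreasing in time.

Put

$$t=\Big\lceil\frac a{(1-\kappa)\nu F_0(-a+\alpha)}\Big\rceil,$$

and take $\sigma jt=o(1)$ and $\eta t=o(1)$. The skeptic's dissent probabilities then sum to $o(1)$ over the first $t$ periods. We will show that she is idle from time $t$ on. For $n\le t$, and afterwards for as long as she has been idle, the run has likelihood

$$e^{o(1)}s_\theta\big(1-Md_\theta(\xi)\big).\tag{9}$$

*The social belief.* Take $w$ so small that $\chi\le\alpha$. By (6), (9), and the bound $2\alpha$ on the probability of $M=1$,

$$|\ell_n-L-u_n|\le4\alpha.\tag{10}$$

For $\alpha\le m/8$, this verifies (∗). It also shows that the old guard dissents with probability at most $\varphi$ in each period, and is idle once $u_n\ge4\alpha$. By Lemma 1(c) and $\eta t=o(1)$,

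$$u_t\le5\alpha+2\varphi.\tag{11}$$

*The monitors.* Each $\ell_n(\xi,1)$ is nondecreasing along the run, so by (7) every monitor's cutoff is at most $b/2$. While her interim belief is at least $\alpha$ short of making her idle, it rises by at least $(1-\kappa)\nu F_0(-a+\alpha)$ per period. It starts at most $a$ short. Hence a monitor of type $\tau$ has

$$\ell_t(\xi,1)\ge\tau+a-\alpha\ge L-a/4-\alpha.\tag{12}$$

Suppose that $\xi(1+A_0)\le a/4$. By (7) and (12), this belief has risen by at least $a/2-2\alpha$. By (9), it has risen by at most $u_t-\log(1-d_0(\xi))+o(1)$. For small $\alpha$, (11) then gives $d_0(\xi)\ge1-e^{-a/4}$ at time $t$. Define $D_\theta=\mathbb E_{Q_\theta}[Md_\theta(\xi)]$. By (8), from time $t$ on,

$$D_0\ge C_0(1-e^{-a/4})\alpha.\tag{13}$$

*The skeptic.* If $\hat\ell(\xi,1)\ge L$, the corresponding monitor is never active, and $d_0(\xi)=d_1(\xi)=0$. For all other $\xi$, Bayes' rule and (6) give

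$$\frac{Q_1(\xi,1)}{Q_0(\xi,1)}=e^{\hat\ell(\xi,1)-\hat\lambda}\le e^{-a/2}.$$

Since $d_1\le d_0$, it follows that $D_1\le e^{-a/2}D_0$. By (9),

$$\lambda_n=\hat\lambda+u_n+\log\frac{1-D_1}{1-D_0}+o(1)\ge L+a-\chi+(1-e^{-a/2})D_0.$$

Now take $w$ small relative to $\alpha$. By (13), there is $C_1>0$, depending only on $a$, such that

$$\lambda_n\ge(L+w)+a+C_1\alpha$$

at $n=t$. So the skeptic is idle at time $t$. Formula (9) then holds at time $t+1$, and so does this bound. By induction, both hold for the rest of the run.

### E. Coming to Rest

Take $\eta\le\gamma'/4$. Let $t'$ be the first time at which $u_n\ge7\alpha+2\varphi$. By (11), $t'>t$. Before $t'$, (10) gives $\ell_n\le L'-\alpha$, so the new guard raises $u_n$ by at least $(1-\kappa)\eta F_0(-a+\alpha)$ per period. Thus $t'$ is finite.

A step in which the old guard is active ends below $4\alpha+2\varphi+2\eta$. She is therefore idle in the step that reaches $t'$, and $u_{t'}\le7\alpha+2\varphi+2\eta$. By (10),

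$$L+3\alpha\le\ell_{t'}<L'.$$

So the old guard is idle with margin $3\alpha$. Between $t$ and $t'$, each monitor's interim belief rises by at least $u_{t'}-u_t\ge2\alpha$. By (12), every monitor is idle with margin $\alpha$.

From $t'$ on, only the new guard is active. Her share is known, so action $1$ raises the social log odds and all interim beliefs by the same amount, which is at most $2\eta$. This amount is bounded away from zero while $\ell_n\le L'-\gamma'$. The run therefore reaches a history with $|\ell_n-L'|\le\gamma'$. This history is regular, since action $1$ always has probability at least $3/4$ and the dissent has positive probability under every index. It is $(L',\gamma',m')$-resting, with

$$m'=\min\{m/4,\ \alpha,\ C_1\alpha/2\}.$$

It remains to bound the probability of the run. At its end, (10) gives $u_n\le18\alpha+2\varphi$. By Lemma 1(c), $(1-\kappa)\sum g_0\le u_n$, so

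$$s_1\ge s_0\ge\exp\big(-2(18\alpha+2\varphi)/(1-\kappa)\big).$$

By (9), the run has conditional probability at least $e^{o(1)}(1-2\alpha)s_0$. This tends to one as $\alpha\to0$.

Each good dissent time thus yields one resting continuation of $h$. These continuations form a finite, prefix-free set. Its probability given $h$ is at least $1-\epsilon'$ when $\alpha$, and then $w$, are small. Neither $\gamma$ nor $m'$ depends on the prior, $G$, $\gamma'$, or $\zeta$. Finally, the added mass is at most $\nu+\sigma j+\eta$, which can be made smaller than $\zeta$. ∎
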